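# Limit sets that admit exact exponential margins under the truncated gamma model

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric models for extremes are fitted to data in standard exponential margins, but the truncated gamma model need not reproduce those margins. We ask, in the bivariate case, for which limit sets some angular density of full support makes the model margins exactly exponential. For convex limit sets we give a necessary and sufficient condition in terms of alternating sums along staircases inscribed in the set, and show that the angular density is then unique. For the Gaussian gauge with correlation $\rho\in(0,1)$, exact margins are possible if and only if $\rho=\cos(\pi/m)$ for an odd integer $m\ge3$ and the gamma shape is $3/2$. For the logistic gauge they are impossible. We find the best attainable exponential rate of marginal error for the logistic gauge, and for the other Gaussian gauges at shape $3/2$. With a continuous and positive angular density, the additive mixtures of Lee and Wadsworth (2025) yield no exact models beyond independence and these Gaussian cases. Finally, we construct explicit gauge functions that have exact margins and cover both asymptotic dependence and asymptotic independence.

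**Key words:** geometric extremes, limit set, exponential margins, hairpin copula

## 1 Introduction

Models for extremal dependence are usually fitted after each variable has been transformed to a standard distribution. For a pair $(X,Y)$ with standard exponential margins, a basic summary is $\chi=\lim_{x\to\infty}\Pr(Y>x\mid X>x)$. The pair is asymptotically dependent (AD) if $\chi>0$ and asymptotically independent (AI) if $\chi=0$. A copula model respects the standardization by construction. A model specified through a radius and an angle may not.

The geometric framework describes dependence through the limit set of scaled sample clouds (Balkema and Nolde, 2010; Nolde, 2014; Nolde and Wadsworth, 2022). Wadsworth and Campbell (2024) turned it into a statistical method by taking large radii, given the angle, to be truncated gamma. In this literature the margins are enforced by requiring the limit set to have coordinatewise supremum $(1,1)$; see, for example, Murphy-Barltrop et al. (2024). This fixes only the exponential rate of the marginal tails. In the angular–radial model of Leonelli and Gamerman (2026), for instance, the marginal survival functions are of order $x^{-1}e^{-x}$.

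Lee and Wadsworth (2025) showed that the angular density of the truncated gamma model can affect $\chi$, and studied additive mixtures of gauge functions that move between AD and AI. They observed that the model margins may differ from the assumed ones, and left open whether the approach can be adapted to remove the difference.

In this work we keep the model unchanged and ask whether its unspecified angular density can remove the difference. Which limit sets allow this, and how much freedom in the angular density remains? We answer both questions for convex bivariate limit sets. The answer can be arithmetic: among Gaussian gauges with positive correlation, only $\rho=\cos(\pi/3),\cos(\pi/5),\cos(\pi/7),\ldots$ allow exact margins with an angular density of full support. The criterion also produces flexible exact models, so the adaptation sought by Lee and Wadsworth can be achieved through the choice of gauge function.

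Our tools have precedents. Writing exponential variables as products of gamma and beta variables is classical, and underlies constructions of multivariate distributions by Bryson and Johnson (1982) and McNeil and Nešlehová (2009). It leads us to measures on a curve with prescribed margins. For "hairpin" curves, formed by the graphs of a homeomorphism and its inverse, such measures were studied by Seethoff and Shiflett (1978), Sherwood and Taylor (1988) and Kamiński et al. (1988). Uniqueness by successive elimination along the support comes from that literature; see also Hestir and Williams (1995). Following horizontal and vertical chords of a convex curve goes back to John (1941). We know of no earlier determination of the limit sets that are compatible with exponential margins in this model.

Section 2 sets out the model. Section 3 gives the general criteria, and Section 4 applies them to existing gauge functions. Section 5 constructs exact models, and Section 6 concludes. Proofs are in the Appendix.

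## 2 Background

### 2.1 Limit sets and gauge functions

A gauge function $g$ is continuous on $[0,\infty)^2$ and homogeneous of order one. Its limit set $G=\{g\le1\}$ is assumed to have coordinatewise supremum $(1,1)$. We write $C=\{g=1\}$ and $k(q)=g(1,q)$. Lee and Wadsworth (2025) work with the following convex examples:

- logistic: $\{\max(x,y)-(1-\gamma)\min(x,y)\}/\gamma$, with $\gamma\in(0,1)$;
- Gaussian: $(x+y-2\rho\sqrt{xy})/(1-\rho^2)$, with $\rho\in[0,1)$;
- inverted logistic: $(x^{1/\theta}+y^{1/\theta})^\theta$, with $\theta\in(0,1]$;
- rectangular: $\max\{|x-y|/\theta,\ (x+y)/(2-\theta)\}$, with $\theta\in(0,1]$;
- max–min, which we write as $\max(x,y)+c\min(x,y)$, with $c\le1$.

They also use two kinds of mixture, each based on a Gaussian, inverted logistic or rectangular gauge $g_V$ with limit set $G_V$. An *additive mixture* is a rescaling of $p\,g_V+(1-p)g_{\rm log}$, where $g_{\rm log}$ is logistic and $p\in(0,1)$. A *stochastic mixture* has gauge $\max(1,\gamma)\min_s\{s+g_V(x-\gamma s,y-\gamma s)\}$, where $\gamma>0$ and $0\le s\le\min(x,y)/\gamma$. By convexity of $G_V$, its limit set is

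$$
G=\operatorname{conv}\big(G_V\cup\{(\gamma,\gamma)\}\big)\big/\max(1,\gamma). \tag{2.1}
$$

### 2.2 Model assumptions

Let $R=X+Y$ and $W=X/R$, and abbreviate $g(w,1-w)$ to $g(w)$. Above a bounded threshold $r_\tau(w)$, the model takes $R\mid W=w$ to be truncated gamma with shape $\lambda>0$ and rate $g(w)$. The joint density of $(R,W)$ there is

$$
h(w)\,\frac{g(w)^\lambda r^{\lambda-1}e^{-rg(w)}}{\Gamma(\lambda)},\qquad r>r_\tau(w). \tag{2.2}
$$

Here $h(w)$ is the angular density of the exceedances, multiplied by the exceedance probability and divided by the gamma survival function at $r_\tau(w)$. It is integrable, and every nonzero integrable $h\ge0$ arises in this way for a high enough threshold. We call $h$ the angular density, although it need not integrate to one.

For $x>\sup r_\tau$, (2.2) determines the marginal error

$$
\Delta(x)=\max\big\{|\Pr(X>x)-e^{-x}|,\ |\Pr(Y>x)-e^{-x}|\big\}.
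$$

**Definition 1.** The pair $(G,\lambda)$ is *exact* if there is an angular density $h$, with positive integral over every subinterval of $[0,1]$, such that $\Delta(x)=0$ for all large $x$.

The support condition is needed because a model with an empty sector would not have $G$ as its limit set. The next assumption is imposed only where stated.

**Assumption 1.** The function $h$ is continuous and positive on $(0,1)$.

The function $b(q)$ of Lee and Wadsworth (2025), which they assume to be continuous, is $h\{1/(1+q)\}$ times a continuous positive factor.

## 3 Exponential margins under the truncated gamma model

### 3.1 The rate of marginal error

Let $\mu$ be the image of $h(w)\,dw$ under the map $w\mapsto(w,1-w)/g(w)$. It is a finite measure on $C$ without atoms, and we denote its coordinates by $(U,V)$. Put $\nu=\lambda-1$ and

$$
c_\mu=\inf\big\{c\in[0,1]:\ \mu(U>u)=\mu(V>u)=(1-u)^\nu\ \text{ for all }u\in(c,1)\big\}.
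$$

**Proposition 1.** *For any gauge function, shape and angular density,*

$$
\limsup_{x\to\infty}x^{-1}\log\Delta(x)=-1/c_\mu ,
$$

*where $-1/0=-\infty$. Moreover, $\Delta(x)=0$ for all large $x$ if and only if $\lambda>1$ and $\mu$ is a probability measure whose margins both have distribution function*

$$
F(u)=1-(1-u)^\nu .
$$

*In that case (2.2), extended to all $r>0$, is a distribution with standard exponential margins.*

Exactness therefore does not depend on the threshold. It asks whether $C$ is the support of a suitable coupling of two $\mathrm{Beta}(1,\nu)$ distributions.

### 3.2 A staircase criterion for convex limit sets

Let $G$ be convex. For $u,v\in[0,1]$, define its lower, left and upper boundaries by

$$
\alpha(u)=\min\{v:(u,v)\in G\},\quad \beta(v)=\min\{u:(u,v)\in G\},\quad \psi(u)=\max\{v:(u,v)\in G\}.
$$

All three are continuous, $\alpha$ and $\beta$ are convex, and $\psi$ is concave. With $a_1=1/g(1,0)$, the function $\alpha$ vanishes on $[0,a_1]$ and is strictly increasing on $[a_1,1]$. The same holds for $\beta$ with $a_2=1/g(0,1)$.

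Suppose that $G$ meets the lines $u=1$ and $v=1$ in single points, $(1,\kappa_1)$ and $(\kappa_2,1)$. Then $C$ consists of three arcs, any of which may reduce to a point:

- the *lower side* $\{(u,\alpha(u)):a_1\le u\le1\}$;
- the *cap* $\{(u,\psi(u)):\kappa_2\le u\le1\}$, along which $\psi$ is strictly decreasing;
- the *upper side* $\{(\beta(v),v):a_2\le v\le1\}$.

The sequence $u,\alpha(u),\beta(\alpha(u)),\ldots$ records a staircase that descends between the two sides. By convexity, either $\alpha(u)=0$ or $1-\alpha(u)\ge(1-u)/(1-a_1)$, and similarly for $\beta$. The sequence therefore reaches zero in a number of steps that is bounded on compact subsets of $[0,1)$.

**Definition 2.** For $\lambda>1$ and $u,v\in[0,1)$, the *staircase sums* of $G$ are the finite sums

$$
\begin{aligned}
P(u)&=F(u)-F(\alpha(u))+F(\beta(\alpha(u)))-\cdots,\\
Q(v)&=F(v)-F(\beta(v))+F(\alpha(\beta(v)))-\cdots .
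\end{aligned}
$$

They are continuous. By iteration, they are the only functions that vanish at zero and satisfy

$$
P(u)+Q(\alpha(u))=F(u),\qquad Q(v)+P(\beta(v))=F(v). \tag{3.1}
$$

**Proposition 2.** *Let $G$ be convex and $\lambda>1$. Then $(G,\lambda)$ is exact if and only if all of the following hold:*

1. *$G$ meets each of the lines $u=1$ and $v=1$ in a single point;*
2. *$P$ and $Q$ are strictly increasing;*
3. *$P(u)+Q(v)=1$ at every point of the cap with $u,v<1$.*

*In that case the angular density is unique up to null sets, and is given by*

$$
\int_0^{u/\{u+\psi(u)\}}h(w)\,dw=P(u) \tag{3.2}
$$

*and its counterpart for $Q$. With $P$ and $Q$ extended continuously to $[0,1]$,*

$$
G=\big\{(u,v)\in[0,1]^2:\ \max\{F(u),F(v)\}\le P(u)+Q(v)\le1\big\}. \tag{3.3}
$$

**Remark 1.** The staircase sums depend only on the two sides and on $\lambda$. Condition 3 thus says that the sides determine the cap. If $(1,1)\in G$ and condition 1 holds, then condition 3 is vacuous. This is the hairpin situation mentioned in Section 1.

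A regular angular density restricts the geometry further.

**Proposition 3.** *Let $G$ be convex and $(G,\lambda)$ exact, with $h$ satisfying Assumption 1.*

1. *If $a_1<1$, then the lower side is tangent to the axis: $\alpha'(a_1^+)=0$. Equivalently, either $k(0)=1$ or $k'(0^+)=-\infty$. The same holds for the upper side.*
2. *If $\alpha$ and $\beta$ are differentiable on $(0,1)$, then so is $\psi$.*
3. *If $a_1=a_2=1$, then $C=\{(1-u)^\nu+(1-v)^\nu=1\}$.*

## 4 Margins for specific gauge functions

### 4.1 The Gaussian gauge function

Write $\rho=\cos\delta$ with $0<\delta<\pi/2$. The unit level curve is

$$
C=\big\{(\sin^2t,\ \sin^2(t-\delta)):\ \delta\le t\le\pi\big\}. \tag{4.1}
$$

In the coordinate $t$, each step of a staircase is a translation by $\delta$. Exactness will require these steps to fit into the interval $[0,\pi]$.

**Proposition 4.** *Let $G$ be the Gaussian limit set with $\rho=\cos\delta\in(0,1)$, and let $m=\lfloor\pi/\delta\rfloor$.*

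1. *The pair $(G,\lambda)$ is exact if and only if $\lambda=3/2$ and $\delta=\pi/m$ with $m$ odd. In that case $h$ satisfies Assumption 1, and $\mu$ has density*

$$
\sum_{0\le j<t/\delta-1}(-1)^j\sin\{t-(j+1)\delta\},\qquad\delta<t<\pi,
$$

   *in the parametrization (4.1).*

2. *For $\lambda=3/2$ and every other $\rho\in(0,1)$, the minimum of $c_\mu$ over all angular densities is $\cos^2\{(m-1)\delta/2\}$.*

Neither part assumes any regularity of $h$. For $0<\rho<1/2$, part 2 says that the best marginal error at shape $3/2$ has exponential rate $2/(1+\rho)$.

**Example 1.** For $m=3$ we have $\rho=1/2$, and the density in part 1 is $\min\{\sin t,\sin(t-\pi/3)\}$. The corresponding joint density is

$$
f(x,y)=\frac{2}{\sqrt{3\pi\max(x,y)}}\exp\Big\{-\frac43\big(x+y-\sqrt{xy}\big)\Big\}.
$$

Its margins can be checked directly. Put $x=\xi^2$, $y=z^2$ and $e(z)=\exp\{-\tfrac43(z-\xi/2)^2\}$. By the symmetry of $e$ about $\xi/2$,

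$$
\int_0^\infty f(x,y)\,dy=\frac{2e^{-x}}{\sqrt{3\pi}}\Big\{\int_0^\xi\frac{2z}{\xi}e(z)\,dz+2\int_\xi^\infty e(z)\,dz\Big\}
=\frac{4e^{-x}}{\sqrt{3\pi}}\int_0^\infty e^{-4s^2/3}\,ds=e^{-x}.
$$

### 4.2 Pointy limit sets with analytic sides

For the logistic gauge, the marginal tails are governed by the corner $(1,1)$, but the obstruction to exactness lies where $C$ meets the axes.

**Proposition 5.** *Let $G$ be convex and symmetric with $(1,1)\in G$. Suppose that the restriction of $k$ to $(0,1]$ is nonconstant and extends to a real-analytic function on a neighborhood of $(0,1]$. Then, for every shape and every angular density,*

$$
\limsup_{x\to\infty}x^{-1}\log\Delta(x)\ge-k(0).
$$

*In particular, $(G,\lambda)$ is never exact. For the logistic gauge, where $k(0)=1/\gamma$, the bound is attained for every $\lambda>1$.*

### 4.3 Additive and stochastic mixtures

**Proposition 6.** *Let $g$ be any of the five gauge functions, three additive mixtures or three stochastic mixtures in Section 2.1. Then $(G,\lambda)$ is exact with an angular density satisfying Assumption 1 if and only if one of the following holds:*

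1. *$g(x,y)=x+y$ and $\lambda=2$;*
2. *$g$ is Gaussian with $\rho=\cos(\pi/m)$ for an odd $m\ge3$, and $\lambda=3/2$.*

**Remark 2.** This does not conflict with the results of Lee and Wadsworth (2025), who compute $\chi$ with respect to the model's own margins. It shows that, under Assumption 1, none of their AD gauges can reproduce the assumed margins exactly.

## 5 Gauge functions with exact margins

The representation (3.3) suggests choosing the staircase sum first and deriving the gauge from it. We take $\lambda=2$, so that $F(u)=u$. The residual tail dependence coefficient $\eta$ is defined here by $\log\Pr(X>x,Y>x)\sim-x/\eta$.

**Proposition 7.** *Let $P:[0,1]\to[0,1]$ be concave and strictly increasing, with $P(u)=u$ near zero and $P(1)\ge1/2$. Define $\kappa$ by $P(\kappa)=1-P(1)$, and suppose that $P$ is affine on $[\kappa,1]$. Then*

$$
G_P=\big\{(u,v)\in[0,1]^2:\ \max(u,v)\le P(u)+P(v)\le1\big\}
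$$

*is a convex limit set, $(G_P,2)$ is exact, and both staircase sums equal $P$. If $P(1)=1/2$, then $\chi=2P'(1^-)$. If $P(1)>1/2$, then $\chi=0$ and $\eta=(1+\kappa)/2$.*

**Example 2.** Take $P(u)=\min\{u,\ a+\sigma(u-a)\}$, where $a,\sigma\in(0,1)$ and

$$
1/2\le a+\sigma(1-a)\le1-a .
$$

Then $\eta=a+(1/2-a)/\sigma$. Writing $M=\max(x,y)$ and $L=\min(x,y)$, the gauge is

$$
g(x,y)=\max\Big\{\frac{(1-\sigma)M-L}{(1-\sigma)a},\ \ \frac{(1-\sigma)M-\sigma L}{2(1-\sigma)a},\ \ \frac{M+L}{2\eta}\Big\}.
$$

The model is AD, with $\chi=2\sigma$, when $a+\sigma(1-a)=1/2$, and is AI otherwise. The family attains every $\chi\in(0,1)$ and every $\eta\in(1/2,1)$.

The measure $\mu$ is uniform on each of the five edges of $C$, with successive masses

$$
a,\quad \sigma(\kappa-a),\quad \sigma(1-\kappa),\quad \sigma(\kappa-a),\quad a .
$$

To simulate from the model, select an edge $[z,z']$ with these probabilities and return $E_1z+E_2z'$, where $E_1,E_2$ are independent standard exponential variables.

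**Example 3.** In Example 2, let $a=\gamma/2$ and $\sigma=(1-\gamma)/(2-\gamma)$. Then

$$
g(x,y)=\gamma^{-1}\max\big\{M-(1-\gamma)L,\ \ 2M-2(2-\gamma)L\big\}.
$$

This equals the logistic gauge wherever $L/M\ge1/(3-\gamma)$. Trimming the logistic limit set near the axes thus removes the obstruction in Proposition 5. The coefficient $\chi=(2-2\gamma)/(2-\gamma)$ is the one that Lee and Wadsworth (2025) obtain for the untrimmed gauge.

**Remark 3.** The angular density in Example 2 has jumps, as Proposition 3 leads one to expect. If $P$ is continuously differentiable with $P(1)=1/2$ and $P'(1)>0$, then (3.2) and symmetry give a continuous and positive $h$. Rounding off the kink of $P$ in Example 3 therefore yields exact AD models that satisfy Assumption 1.

## 6 Conclusion

For a convex bivariate limit set and a given gamma shape, at most one angular density of full support gives exponential margins, and Proposition 2 decides whether it exists. Under Assumption 1, the gauge functions of Section 2.1 pass this test only at independence and along a discrete sequence of Gaussian correlations. The gauges of Section 5 pass it by construction and include both dependence classes.

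In an exact model the gauge parameters also determine the distribution of the angles, which could then contribute to the likelihood. We have not studied the finite-sample effect of doing so. Criteria for nonconvex limit sets and for higher dimensions remain open.

## References

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. *Adv. Appl. Probab.* 42, 411–432.

Bryson, M. C. and Johnson, M. E. (1982). Constructing and simulating multivariate distributions using Khintchine's theorem. *J. Stat. Comput. Simul.* 16, 129–137.

Hestir, K. and Williams, S. C. (1995). Supports of doubly stochastic measures. *Bernoulli* 1, 217–243.

John, F. (1941). The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.* 63, 141–154.

Kamiński, A., Mikusiński, P., Sherwood, H. and Taylor, M. D. (1988). Properties of a special class of doubly stochastic measures. *Aequationes Math.* 36, 212–229.

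Lee, J. and Wadsworth, J. (2025). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

Murphy-Barltrop, C. J. R., Majumder, R. and Richards, J. (2024). Deep learning of multivariate extremes via a geometric representation. arXiv:2406.19936.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *J. Multivariate Anal.* 123, 85–95.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54, 688–717.

Seethoff, T. L. and Shiflett, R. C. (1978). Doubly stochastic measures with prescribed support. *Z. Wahrsch. Verw. Gebiete* 41, 283–288.

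Sherwood, H. and Taylor, M. D. (1988). Doubly stochastic measures with hairpin support. *Probab. Theory Related Fields* 78, 617–626.

Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *J. R. Stat. Soc. Ser. B* 86, 1243–1265.

Yosida, K. (1980). *Functional Analysis*, 6th ed. Springer.

## A Appendix

### A.1 Lemmas and proofs for Section 3

#### A.1.1 A lemma on bounded moments

The following lemma is classical. Its proof uses Phragmén's formula; see Yosida (1980, Section VI.5).

**Lemma 1.** *If $d$ is integrable on $[0,\ell]$ and $|\int_0^\ell e^{xt}d(t)\,dt|\le B$ for all large $x$, then $d=0$ almost everywhere.*

*Proof.* Fix $t_0\in(0,\ell)$. Expanding the outer exponential gives

$$
\Big|\int_0^\ell\big[1-\exp\{-e^{x(t-t_0)}\}\big]d(t)\,dt\Big|\le B\sum_{j\ge1}\frac{e^{-jxt_0}}{j!}\longrightarrow0 .
$$

By dominated convergence, the integral tends to $\int_{t_0}^\ell d(t)\,dt$. This vanishes for every $t_0$. ∎

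#### A.1.2 Proof for Proposition 1

Above the threshold, (2.2) is the image of $\mathrm{Gamma}(\lambda,1)\otimes\mu$ under $(T,U,V)\mapsto(TU,TV)$. Hence, for $x>\sup r_\tau$,

$$
\Pr(X>x)=\frac{x^\lambda}{\Gamma(\lambda)}\int_1^\infty\mu(U>1/s)\,s^\nu e^{-xs}\,ds. \tag{A.1}
$$

Replacing $\mu(U>1/s)s^\nu$ by $(s-1)^\nu$ on the right gives $e^{-x}$. Thus

$$
\Pr(X>x)-e^{-x}=\frac{x^\lambda}{\Gamma(\lambda)}\int_1^\infty D(s)e^{-xs}\,ds,\qquad D(s)=s^\nu\big\{\mu(U>1/s)-(1-1/s)^\nu\big\},
$$

and likewise for $Y$. The function $D$ is locally integrable, grows at most polynomially, and vanishes on $(1,1/c_\mu)$. So the limit superior is at most $-1/c_\mu$.

Conversely, suppose that $\Delta(x)=O(e^{-s_0x})$ for some $s_0>1$. Then $\int_1^{s_0}D(s)e^{x(s_0-s)}ds$ is bounded for large $x$, and Lemma 1 gives $D=0$ almost everywhere on $(1,s_0)$. By right-continuity of $\mu(U>\cdot)$, and the same argument for $V$, we get $c_\mu\le1/s_0$. This proves the rate, and shows that $\Delta$ vanishes eventually if and only if $c_\mu=0$.

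Suppose that $c_\mu=0$. Then $(1-u)^\nu$ is nonincreasing, so $\nu\ge0$. The sets $\{U=0\}$ and $\{V=0\}$ are single points of $C$, so they are $\mu$-null. If $\nu=0$, then $\mu$ is a unit mass at $(1,1)$, which is impossible as $\mu$ has no atoms. So $\nu>0$, and $\mu$ is a probability measure with margins $F$. Conversely, such a measure has $c_\mu=0$. Without truncation, (A.1) holds for every $x>0$, which gives the last claim. ∎

#### A.1.3 Proof for Proposition 2

*Necessity and uniqueness.* Let $\mu$ have margins $F$ and support $C$. A segment of $C$ in the line $u=1$ or $v=1$ would give an atom in a margin. So condition 1 holds.

Let $P_\mu(u)$ be the mass of the part of the upper side and cap where $U\le u$. Let $Q_\mu(v)$ be the mass of the part of the lower side and cap where $V\le v$. Both functions are continuous, strictly increasing and zero at zero.

On the cap $V\ge\kappa_1\ge\alpha(u)$. Hence the part of the lower side where $U\le u$ has mass $Q_\mu(\alpha(u))$, and

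$$
F(u)=P_\mu(u)+Q_\mu(\alpha(u)).
$$

The second equation in (3.1) follows in the same way. Therefore $P_\mu=P$ and $Q_\mu=Q$. This gives condition 2, formula (3.2) and uniqueness. A point $(u,v)$ of the cap divides $C$ into two arcs of masses $P(u)$ and $Q(v)$, which gives condition 3.

*Sufficiency.* By condition 2 and (3.1), $0\le P,Q\le F$. Thus $P$ and $Q$ extend continuously to $[0,1]$, and (3.1) persists there. In particular,

$$
P(1)+Q(\kappa_1)=1=Q(1)+P(\kappa_2).
$$

Define $\mu$ on the graph of $\psi$ by giving $U$ the measure $dP$. Define it on the lower side by giving $V$ the measure $dQ$ restricted to $[0,\kappa_1]$. Then $\mu(U\le u)=P(u)+Q(\alpha(u))=F(u)$.

Now consider the event $\{V\le v\}$. The upper side contributes $P(\beta(v))$, and the lower side contributes $Q(\min(v,\kappa_1))$. If $v>\kappa_1$ and $(u,v)$ is on the cap, then the cap contributes $P(1)-P(u)$, which equals $Q(v)-Q(\kappa_1)$ by condition 3. In all cases the total is $P(\beta(v))+Q(v)=F(v)$.

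By condition 2, $\mu$ has support $C$. It remains to show that it has a density in $w$. Since $g$ is convex, $w\mapsto w/g(w)$ is locally Lipschitz on $(0,1)$. A Lebesgue-null set of angles therefore gives a Lebesgue-null set of values of $U$. This set has no mass because $F$ is absolutely continuous. Proposition 1 now gives exactness.

*The representation.* By (3.1), $v\ge\alpha(u)$ if and only if $P(u)+Q(v)\ge F(u)$. Similarly, $u\ge\beta(v)$ if and only if $P(u)+Q(v)\ge F(v)$. The inequality $P(u)+Q(v)\le1$ always holds for $u\le\kappa_2$, and for $u>\kappa_2$ it is equivalent to $v\le\psi(u)$. Together these conditions describe $G$. ∎

#### A.1.4 Proof for Proposition 3

Taking one-sided derivatives in (3.2) gives, for $0<u<1$,

$$
P'(u^\pm)=h\Big(\frac{u}{u+\psi(u)}\Big)\,\frac{\psi(u)-u\psi'(u^\pm)}{\{u+\psi(u)\}^2}. \tag{A.2}
$$

Since $\psi$ is concave, $P'(u^+)\ge P'(u^-)$, with equality only where $\psi$ is differentiable.

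For part 1, note that $Q=F$ on $[0,a_2]$. So (3.1) gives $P'(a_1^+)-P'(a_1^-)=-\nu\alpha'(a_1^+)$, which forces $\alpha'(a_1^+)=0$. The lower side is parametrized by $(1,q)/k(q)$, so $\alpha'(a_1^+)=-k(0)/k'(0^+)$. This gives the equivalent form.

For part 2, $P$ is locally a finite sum of compositions of differentiable functions. It is therefore differentiable, and (A.2) shows that $\psi$ is too.

For part 3, we have $\alpha=\beta=0$. Hence $P=Q=F$ and $C$ equals the cap, so condition 3 of Proposition 2 applies. ∎

### A.2 Proofs for Section 4

Two observations are used below. If $G$ is symmetric, averaging $\mu$ with its reflection in the diagonal does not increase $c_\mu$ and preserves full support. If $G$ meets $u=1$ in a single point and $\lambda\le1$, then $c_\mu=1$, because $\mu(U>u)\to0$ as $u\to1$. We may therefore take $\mu$ symmetric and $\nu>0$.

#### A.2.1 Proof for Proposition 4

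*Step 1: a difference equation.* Let $\zeta$ be the density of $\mu$ in the parametrization (4.1), extended by zero outside $[\delta,\pi]$. Symmetry means that $\zeta(t)=\zeta(\pi+\delta-t)$. Define

$$
\omega(s)=2\nu\sin s\,|\cos s|^{2\nu-1}\quad\text{for }0<s<\pi,\qquad \omega(s)=0\ \text{ otherwise.}
$$

On $(0,\pi/2)$ this is the derivative of $F(\sin^2s)$, and $\omega(\pi-s)=\omega(s)$. Under $\mu$, the variable $\arcsin\sqrt U$ has density $\zeta(s)+\zeta(\pi-s)=\zeta(s)+\zeta(s+\delta)$. Hence $c_\mu\le\sin^2s_0$ if and only if

$$
\zeta(s)+\zeta(s+\delta)=\omega(s)\qquad\text{for almost all }s\in(s_0,\pi-s_0). \tag{A.3}
$$

The reflection of a solution of (A.3) is again a solution. So any nonnegative solution that vanishes outside $[\delta,\pi]$ can be symmetrized.

Put $p(s)=\sum_{j\ge0}(-1)^j\omega(s-j\delta)$. If $s_0=0$, then (A.3) forces $\zeta(s+\delta)=p(s)$ for almost all $s\in(0,\pi)$. Thus $p$ must vanish almost everywhere on $(\pi-\delta,\pi)$. On that interval $p$ agrees with

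$$
\Omega(s)=\sum_{j\in\mathbb Z}(-1)^j\omega(s+j\delta),
$$

and $\Omega(s+\delta)=-\Omega(s)$. Exactness therefore implies $\Omega=0$ almost everywhere. The function $\omega$ is analytic except at $0$, at $\pi$ and possibly at $\pi/2$, and its singularities must cancel in this sum.

*Step 2: there is no exact model with $\pi/2=n\delta$ for an integer $n$.* Here $n\ge2$. Near $s=0$, the possibly singular terms of $\Omega$ have $j=0,n,2n$. Their sum is $2\nu$ times

$$
|\sin s|\cos^{2\nu-1}s+(-1)^n\cos s\,|\sin s|^{2\nu-1}.
$$

This even function must agree with an analytic one, and so must equal a constant plus $O(s^2)$. That requires $\nu=1$ and $n$ odd. But then, for $s\in(\pi/2-\delta,\pi/2)$,

$$
p(s)=\operatorname{Im}\Big\{e^{2is}\sum_{j=0}^{n-1}(-e^{-2i\delta})^j\Big\}=0,
$$

since $(-e^{-2i\delta})^n=1$ and $-e^{-2i\delta}\ne1$. So $\zeta$ vanishes on $(\pi/2,\pi/2+\delta)$, contrary to the support condition.

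*Step 3: otherwise, exactness forces $\delta=\pi/m$ with $m$ odd, and $\nu=1/2$.* The kink of $\omega$ at $0$ can now be cancelled only by the kink at $\pi$. So $\pi=m\delta$, and $m=2n+1$ is odd because $\pi/2\notin\delta\mathbb Z$.

Near $s=\pi/2$, all terms of $\Omega$ with $j\ne0$ are analytic. Hence $\omega$ is analytic there, which means that $N=2\nu$ is an odd integer.

Suppose that $N\ge3$. Write $\sin^Ns=\sum_l d_l\sin(ls)$, where $l=1,3,\ldots,N$ and every $d_l$ is nonzero. For $|s|<\pi/2$ we have

$$
\omega(\pi/2+s)=A(s):=\frac{d}{ds}\sin^Ns=\sum_l l\,d_l\cos(ls).
$$

For almost all small $s$,

$$
-\zeta(\pi/2+s)=-p(\pi/2+s-\delta)=S(s):=\sum_{j=1}^n(-1)^jA(s-j\delta).
$$

By (A.3), $0\le\zeta\le\omega$, so $S(s)=O(s^{N-1})$. The odd part of $S$ is

$$
\sum_l l\,d_l\,T_l\sin(ls),\qquad T_l=\sum_{j=1}^n(-1)^j\sin(lj\delta).
$$

It is an odd polynomial in $\sin s$ of degree at most $N$, and it is $O(s^{N-1})$ with $N-1$ even. It is therefore a multiple of $\sin^Ns$. Comparing the coefficients for $l=1$ and $l=3$ gives $T_1=3T_3$.

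If $m=3$, then $T_1\ne0=T_3$. If $m\ge5$, then the telescoping identity

$$
2\cos(l\delta/2)\,T_l=(-1)^n\sin(l\pi/2)-\sin(l\delta/2)
$$

shows that $T_1$ and $T_3$ have strictly opposite signs. Both cases are contradictions, so $N=1$.

*Step 4: sufficiency.* From now on $\nu=1/2$, so $\omega(s)=\sin s$ on $(0,\pi)$, and $\delta\in(0,\pi/2)$ is arbitrary. With $J=\lfloor s/\delta\rfloor$, telescoping gives

$$
2\cos(\delta/2)\,p(s)=\sin(s+\delta/2)+(-1)^J\sin(s-J\delta-\delta/2).
$$

For $0<s<\pi-\delta$, the first term exceeds $\sin(\delta/2)$ and the second is at most $\sin(\delta/2)$ in modulus. So $\zeta_0(t)=p(t-\delta)$ is positive and continuous on $(\delta,\pi)$. Extended by zero, it satisfies the equation in (A.3) on $(0,\pi-\delta)$.

Write $\pi=m\delta+r$ with $0\le r<\delta$. The function

$$
\Sigma(s)=\sum_{j=0}^{m-1}(-1)^j\sin(s+j\delta)
$$

vanishes on an interval if and only if $(-e^{i\delta})^m=1$, that is, if and only if $r=0$ and $m$ is odd. In that case $p=0$ on $(\pi-\delta,\pi)$, so $\zeta_0$ solves (A.3) with $s_0=0$. It is symmetric because that solution is unique. Finally, $t\mapsto w$ is a diffeomorphism from $(\delta,\pi)$ onto $(0,1)$, so $h$ satisfies Assumption 1. This proves part 1.

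*Step 5: the best rate.* Suppose that $r>0$ or $m$ is even. Let $s_*=(\delta+r)/2$, so that $r<s_*<\delta$ and $\sin^2s_*=\cos^2\{(m-1)\delta/2\}$.

Assume that (A.3) holds with $s_0<s_*$. For $s$ near $s_*$, the points $s,s+\delta,\ldots,s+(m-1)\delta$ all lie in $(s_0,\pi-s_0)$, while $\zeta(s)=\zeta(s+m\delta)=0$. The alternating sum of (A.3) over these points gives $\Sigma=0$ on an interval, which is impossible. Hence $c_\mu\ge\sin^2s_*$.

To attain the bound, note that (A.3) links only points in the same class modulo $\delta$. For almost every class, the first and last points in $(0,\pi)$ are $s$ and $\pi-s'$, where $s,s'\in(0,\delta)$ and $s+s'\in\{r,r+\delta\}$. Thus $\min(s,s')\le s_*$.

On classes with $s'\le s_*$, use $\zeta_0$, which can violate the equation only at the last point. On the other classes, use $\zeta_0(\pi+\delta-\cdot)$, which can violate it only at the first point. The resulting function is positive on $(\delta,\pi)$ and solves (A.3) with $s_0=s_*$. ∎

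#### A.2.2 Proof for Proposition 5

On $[0,1]$, the function $k$ is convex with minimum $k(1)=1$. Being analytic and nonconstant, it is strictly decreasing. So $a=1/k(0)<1$, and $C$ consists of the graph of $\varphi=\alpha^{-1}:[0,1]\to[a,1]$ and its reflection.

We have $\varphi\{q/k(q)\}=1/k(q)$, and $q/k(q)$ has positive derivative on $(0,1]$. Hence $\varphi$ is analytic on $(0,1]$, with

$$
\varphi'(1)=\frac{|k'(1^-)|}{1+|k'(1^-)|}<1 .
$$

Also $\varphi(u)>u$ for $u<1$, so the iterates $\varphi^j(u)$ increase to one.

By Proposition 1, it suffices to rule out $c_\mu<a$. Suppose that this holds, and let $H(u)$ be the mass of the part of the upper side where $U>u$. By symmetry,

$$
H(u)+H(\alpha(u))=(1-u)^\nu,\qquad c_\mu<u<1. \tag{A.4}
$$

Applying this at $\varphi(u)$ gives $H(u)=\{1-\varphi(u)\}^\nu-H(\varphi(u))$ for all $u\in(0,1)$. Since $H(1^-)=0$, iteration yields

$$
H(u)=\sum_{j\ge1}(-1)^{j-1}\{1-\varphi^j(u)\}^\nu .
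$$

We claim that $H$ is analytic on $(0,1)$. Let $\Phi(z)=1-\varphi(1-z)$. On a small punctured complex disc about zero, $0<|\Phi(z)|\le\vartheta|z|$ for some $\vartheta<1$. Slit the disc along the negative axis. Each iterate $\Phi^j$ has no zeros there, so $(\Phi^j)^\nu$ has a holomorphic branch that is positive on the positive axis and bounded in modulus by $(\vartheta^j|z|)^\nu$. The series therefore converges uniformly, and $H$ is analytic on some interval $(1-\varepsilon,1)$. The recursion for $H$ extends this to $(0,1)$.

By (A.4), the analytic function $(1-u)^\nu-H(u)$ equals the constant $H(0)$ on $(c_\mu,a)$, and hence on $(0,1)$. Letting $u\to1$ gives $H(0)=0$. Then $\mu=0$, contradicting (A.4).

For the logistic gauge, $a=\gamma$ and $1-\alpha(u)=(1-u)/(1-\gamma)$ for $u\ge\gamma$. The choice

$$
H(u)=\frac{(1-\gamma)^\nu}{1+(1-\gamma)^\nu}\,(1-u)^\nu
$$

satisfies the equation in (A.4) on $(\gamma,1)$, and so gives $c_\mu=\gamma$. ∎

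#### A.2.3 Proof for Proposition 6

The two listed cases are exact, by taking $h=1$ and by Proposition 4. For the converse, suppose that $(G,\lambda)$ is exact and that Assumption 1 holds.

*Polygons.* If $G$ is a polygon, then Proposition 3(1) forces $a_1=a_2=1$. The curve in Proposition 3(3) contains a segment only when $\nu=1$, since otherwise $(1-u)^\nu+(1-v)^\nu$ is strictly convex or strictly concave. So $g=x+y$ and $\lambda=2$.

This covers the logistic, rectangular and max–min gauges. It also covers every mixture in which $g_V$ is rectangular or equals $x+y$. We may now assume that $g_V$ is Gaussian with $\rho>0$ or inverted logistic with $\theta<1$.

*Unmixed gauges.* The Gaussian case is Proposition 4. On the inverted logistic curve, $1-u\sim\theta v^{1/\theta}$ as $v\to0$. On the curve in Proposition 3(3), $1-u\sim(\nu v)^{1/\nu}$. Agreement requires $\nu=\theta$ and $\theta=\theta^{1/\theta}$, which fails for $\theta<1$.

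*Additive mixtures.* If $g_V$ is inverted logistic, then $k'(0^+)$ is finite and negative, so $k(0)>1$. This contradicts Proposition 3(1).

If $g_V$ is Gaussian, then $k$ is analytic on $(0,1]$ and $k'(0^+)=-\infty$. If $(1,1)\in G$, Proposition 5 applies. Otherwise $\alpha=\beta$ is differentiable on $(0,1)$. The logistic summand has a kink on the diagonal, which the other convex summand cannot cancel. So $\psi$ has a corner in $(0,1)$, contradicting Proposition 3(2).

*Stochastic mixtures with $\gamma\le1$.* We use (2.1). If $(\gamma,\gamma)\in G_V$, then $G=G_V$, which was treated above. If $\gamma=1$, then $G$ meets $u=1$ in a segment, contradicting Proposition 2.

In the remaining case, $(\gamma,\gamma)$ is a corner of $G$. This point lies in the convex region above the lower boundary of $G_V$, so $G$ and $G_V$ have the same $\alpha=\beta$. That function is differentiable on $(0,1)$, which contradicts Proposition 3(2).

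*Stochastic mixtures with $\gamma>1$.* If $g_V$ is inverted logistic, then $G$ is the quadrilateral with vertices $(0,0)$, $(1/\gamma,0)$, $(1,1)$ and $(0,1/\gamma)$, which has been excluded.

Let $g_V$ be Gaussian. The lower side follows $(\sin^2t,\sin^2(t-\delta))/\gamma$ for $\delta\le t\le t_1$, where $t_1\in(\delta,\pi/2)$. It then follows the tangent line to $(1,1)$, whose slope $b$ is finite and greater than one. The angles at which $U>1-z$ form an interval about $1/2$ with length of order $z$. Assumption 1 therefore gives $\nu=1$.

Here $P=Q$ is differentiable, and $0\le P'\le1$ by (3.1). Let $u_1=\gamma^{-1}\sin^2t_1$. For $v\in(\alpha(u_1),1)$, differentiating (3.1) gives

$$
P'(v)=\{1-P'(\alpha^{-1}(v))\}/b .
$$

Iterating and using boundedness, we obtain $P'=K:=1/(1+b)$ on that interval.

On the other hand, for $t<t_1$ the staircase sum is

$$
P(\gamma^{-1}\sin^2t)=\gamma^{-1}\sum_{j=0}^{J}(-1)^j\sin^2(t-j\delta),\qquad J=\lfloor t/\delta\rfloor .
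$$

Differentiate this on a subinterval of $(t_1-\delta,t_1)$ where $J$ is constant. With $z=e^{-2i\delta}$, comparison with $P'=K$ gives $\sum_{j=0}^J(-z)^j=K$. Multiplying by $1+z$ yields $|1-K-Kz|=1$. Since $0<K<1$, this forces $z=-1$, and hence $\rho=0$, a contradiction. ∎

### A.3 Proof for Proposition 7

By concavity, $u/2\le P(u)\le u$, and the set $\{\max(u,v)\le P(u)+P(v)\}$ is convex.

On the unit square, $P(u)+P(v)\le1$ is equivalent to $u+v\le1+\kappa$. Indeed, both inequalities hold if $\min(u,v)\le\kappa$, and otherwise $P$ is affine on the relevant range. So $G_P$ is compact and convex.

The set $G_P$ contains $(1,\kappa)$, $(\kappa,1)$ and a neighborhood of the origin in the quadrant. Its gauge is finite, convex and lower semicontinuous on the unit simplex, and hence continuous. Thus $G_P$ is a limit set.

Every point $(u,v)\in G_P$ has $v\ge P^{-1}\{u-P(u)\}$. This value of $v$ is at most $u$, so it gives a point of $G_P$. Therefore

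$$
\alpha(u)=\beta(u)=P^{-1}\{u-P(u)\}.
$$

The pair $(P,P)$ then solves (3.1) with $F(u)=u$, so both staircase sums equal $P$. The only point of $G_P$ with $u=1$ is $(1,\kappa)$. The cap is the segment from $(1,\kappa)$ to $(\kappa,1)$, on which $P(u)+P(v)=1$. Proposition 2 now gives exactness.

Formula (A.1) also holds with $(X,U)$ replaced by $(\min(X,Y),\min(U,V))$. If $P(1)=1/2$, then $C$ consists of the two sides, and

$$
\mu\{\min(U,V)>u\}=2\{P(1)-P(u)\}=\{2P'(1^-)+o(1)\}(1-u),\qquad u\to1 .
$$

Substitution into (A.1) gives $\Pr(X>x,Y>x)=\{2P'(1^-)+o(1)\}e^{-x}$, so $\chi=2P'(1^-)$.

If $P(1)>1/2$, then the maximum of $\min(u,v)$ over the support of $\mu$ is $(1+\kappa)/2<1$. Formula (A.1) then gives $\log\Pr(X>x,Y>x)\sim-2x/(1+\kappa)$. Hence $\chi=0$ and $\eta=(1+\kappa)/2$. ∎
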